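# How conservative is the Lagrange dual of constrained $H_\infty$ predictive control? Sharp orders in the state dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article determines how much is lost when a minimax control problem with an energy-bounded disturbance and hard output constraints is replaced by its Lagrange dual with an ellipsoidal constraint test. The plant is a stabilizable discrete-time linear system with $p$ measured states and symmetric output bounds, and it is known or identified by the data. Suppose that some causal policy keeps the state uniformly bounded and meets the constraints with worst-case cost $J$, from the state $x_0$ and against disturbances of energy $\alpha$. We prove that the dual problem, with the ellipsoid level left free, has value at most $(1+\varepsilon)\theta J$ at the state $\theta x_0$ and the energy $\theta\alpha$. Here $\varepsilon\in(0,1]$, $\theta=\varepsilon^2/(c_\star p)$, and $c_\star$ is an absolute constant. Both scalings must be of order $1/p$, even for a single bounded input. Two multi-input examples show that re-solving the problem online can gain a factor of order $p$ in tolerated energy over every fixed gain, and that it can also gain essentially nothing.

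## I. Introduction

Linear matrix inequalities (LMIs) offer a convenient way to design predictive controllers for constrained systems. In [2], a feedback gain and an invariant ellipsoid are recomputed at every sampling instant. In [3], this idea is combined with an $H_\infty$ inequality and a dissipation constraint, and in [4] the online objective is derived from a minimax problem by Lagrange duality. Wu, Guo, Li and Chen [1] have carried the construction over to input-state-disturbance data. They motivate it as a way to reduce the conservatism of ellipsoids, and they compare its moving horizon and static versions by simulation. The distance between the dual problem and the original minimax problem is not quantified there.

Without time-domain constraints, much is known. In [5], nonlinear time-varying controllers are shown to offer no advantage in $H_\infty$ control of linear plants. Minimax control from a nonzero state is treated in [6]. In [7], the energy-bounded regulator is solved on a finite horizon and related to a steady-state LMI.

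With constraints, the available results are of a different kind. In [8], the energy-to-peak gain is minimized among linear controllers. In [9], tolerable disturbance energies are estimated from below by LMIs. In [10], lower bounds on a constrained minimax cost are computed plant by plant. Nonlinear feedback can outperform linear feedback under amplitude-bounded disturbances [11], and the loss of affine policies has been quantified for two-stage linear programs [12]. To our knowledge, no plant-independent comparison with all causal policies is available for energy-bounded disturbances under hard constraints.

This article provides such a comparison. Its contributions are the following.

(1) The dual problem matches every admissible causal policy once the state and the disturbance energy are scaled by $\varepsilon^2/(c_\star p)$. The cost per unit of energy grows by at most the factor $1+\varepsilon$. The bound does not depend on the system matrices or on the numbers of inputs, disturbances and constraints (Theorem 1).

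(2) A moving horizon scheme that keeps the state uniformly bounded tolerates at most $c_\star p$ times the energy that the best fixed gain tolerates. The factor $p/2$ is approached on one family of plants. On a second family, where causal policies have the same advantage, the online problem becomes infeasible at energy of order $1/p$ (Corollary 1 and Theorem 2).

(3) Both orders are attained with one input and the single constraint $|u|\le1$. For even $p$, the worst energy ratio is at least $8p/\pi$, and for $p=1$ it is exactly $4$. The worst ratio for initial states lies between $2p-1$ and $2p+1$ (Corollary 1 and Theorem 3).

The bounds for initial states adapt the comparison of peak and RMS gains by Boyd and Doyle [13]. For the energy, that argument gives only $4p^2$. The linear order comes from a decomposition into time scales (Lemma 3), which is the main technical step.

Section II states the problem. Section III proves the upper bounds and treats the moving horizon scheme. Section IV gives the single-input examples, and Section V concludes.

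**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $r_+=\max\{r,0\}$. For $Z\ge0$ and matrices or vectors $g,g'$, we write $\langle g,g'\rangle_Z=\operatorname{tr}(g^TZg')$ and $\|g\|_Z^2=\langle g,g\rangle_Z$. The constants $c_0,c_1,c_2,c_\star$ are absolute.

## II. Problem formulation

Consider the system
$$
\begin{aligned}
x(t+1)&=Ax(t)+Bu(t)+Ew(t),\\
y_1(t)&=C_1x(t)+D_1u(t)+E_1w(t),\\
y_2(t)&=C_2x(t)+D_2u(t),
\end{aligned}\tag{1}
$$
with $x\in\mathbb R^p$, $u\in\mathbb R^q$, $y_1\in\mathbb R^{q_1}$ and $y_2\in\mathbb R^{q_2}$. After scaling, the time-domain constraints are
$$|y_{2m}(t)|\le1,\qquad t\ge0,\quad m=1,\dots,q_2.\tag{2}$$
The disturbance belongs to $\mathbb W_\alpha=\{w:\sum_t\|w(t)\|^2\le\alpha\}$.

**Assumption 1.** The pair $(A,B)$ is stabilizable. The matrices $A,B,E$ are known, or the stacked state, input and disturbance data have full row rank.

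In the second case, only one system is compatible with the data, so we may work with its matrices throughout.

For a given $x(0)=x_0$, a *policy* chooses $u(t)$ as an arbitrary function of $t$ and $w(0),\dots,w(t-1)$. This covers all deterministic state feedback laws, including nonlinear and time-varying laws with memory. A policy is *admissible* for $(x_0,\alpha)$ if (2) holds for every $w\in\mathbb W_\alpha$ and the state is bounded uniformly in $t$ and $w\in\mathbb W_\alpha$. The minimax value is
$$J(x_0,\alpha)=\inf_{\text{admissible policies}}\ \sup_{w\in\mathbb W_\alpha}\ \sum_{t\ge0}\|y_1(t)\|^2,\tag{3}$$
with $\inf\emptyset=\infty$.

The dual design of [1], [4] uses $u=Kx$, a function $V(x)=x^TQ^{-1}x$ with $Q>0$, and scalars $\gamma>0$, $\sigma_s>0$ and $\sigma$. It requires
$$V(Ax+BKx+Ew)-V(x)+\|y_1\|^2<\gamma^2\|w\|^2\quad\text{for }(x,w)\ne0,\tag{4a}$$
$$\sigma_s\big[(C_2+D_2K)Q(C_2+D_2K)^T\big]_{mm}\le1\quad\text{for all }m,\tag{4b}$$
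$$V(x_0)\le\sigma\le\sigma_s.\tag{4c}$$
For fixed $\sigma_s$, these conditions are equivalent to LMIs in $(Q,KQ,\gamma^2,\sigma)$. Define
$$J_d(x_0,\alpha)=\inf\{\sigma+\gamma^2\alpha:\ (4)\text{ holds and }\sigma+\gamma^2\alpha\le\sigma_s\},\tag{5}$$
where the infimum is also taken over $\sigma_s$. Summing (4a) gives $V(x(t))+\sum_{i<t}\|y_1(i)\|^2\le\sigma+\gamma^2\alpha$. The state thus stays in the ellipsoid $\{V\le\sigma_s\}$, on which (4b) implies (2). Hence $J\le J_d$.

**Remark 1:** The condition $\sigma+\gamma^2\alpha\le\sigma_s$ is what makes a fixed gain safe for all time. It is absent from the online problem of [1], and dropping it only enlarges the feasible set. Condition (4b) is the output LMI of [1] with its slack matrix $\Lambda$ treated as a decision variable. Fixing $\Lambda$ or $\sigma_s$ in advance can cause further conservatism, which is not studied here.

We compare three *disturbance tolerances* at $x_0=0$. Let $\alpha_*$, $\alpha_{\rm lin}$ and $\alpha_d$ be the suprema of the energies for which, respectively, some policy is admissible, some fixed stabilizing gain is admissible, and $J_d(0,\alpha)<\infty$. Then $\alpha_d\le\alpha_{\rm lin}\le\alpha_*$.

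The proofs use the following notation for a square matrix $F$ with $\|F\|<1$:
$$\mathcal D(Z)=Z-F^TZF,\qquad \Delta=(I-F^TF)^{1/2},\qquad\Gamma=(I-FF^T)^{1/2},$$
$$\Psi_Y=\sum_{t\ge0}(F^t)^TY^TYF^t.$$
Then $\mathcal D(\Psi_Y)=Y^TY$, $\Psi_\Delta=I$, and
$$\|\Gamma\|_{\Psi_Y}^2=\operatorname{tr}\mathcal D(\Psi_Y)=\|Y\|_F^2.\tag{6}$$

**Lemma 1.** Let $Z\ge0$ satisfy $\mathcal D(Z)\ge0$, and put $W=I+Z$ and $R=W^{-1}$. Then:

(i) $R\Gamma^2R\le R-FRF^T$.

(ii) If $Y^TY\le\mathcal D(W)$, then $\|Y(I-zF)^{-1}R\Gamma\|\le2$ for $|z|=1$.

**Proof:** Since $x=Rx+ZRx$ and $\|y\|_Z\ge\|Fy\|_Z$,
$$
\begin{aligned}
x^TFRF^Tx&=\max_y\{2x^TFy-\|y\|^2-\|y\|_Z^2\}\\
&\le\max_y\{2(Rx)^TFy-\|y\|^2\}+\max_{y'}\{2(Rx)^TZy'-\|y'\|_Z^2\}\\
&=\|F^TRx\|^2+x^TRZRx.
\end{aligned}
$$
Now $RZR=R-R^2$ gives (i).

For (ii), put $F_1=W^{1/2}FW^{-1/2}$, $Y_1=YW^{-1/2}$, $G_1=W^{-1/2}\Gamma$ and $O=2I-zF_1-\bar zF_1^T$. By the hypothesis and (i),
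$$Y_1^TY_1\le I-F_1^TF_1\le O,\qquad G_1G_1^T\le I-F_1F_1^T\le O.$$
For $v=(I-zF_1)^{-1}G_1\xi$, we have $v^*Ov=2\operatorname{Re}(v^*G_1\xi)\le2(v^*Ov)^{1/2}\|\xi\|$. Therefore $\|Y_1v\|\le2\|\xi\|$. $\square$

## III. Main results

We first describe the multipliers that witness infeasibility of (4). Next, we construct test disturbances adapted to these multipliers and use them to bound the duality gap. The moving horizon scheme is treated last.

### A. Multipliers of the dual problem

For matrices $M,H$, a vector $\eta$ and weights $\lambda_m\ge0$, consider the requirement that, for all $(x,u)$,
$$\|Mx\|^2+(\eta^Tx)^2\le\|M(Ax+Bu)+H(C_1x+D_1u)\|^2+\sum_m\lambda_m(C_2x+D_2u)_m^2.\tag{7}$$
Write $X=ME+HE_1$ and $\ell=(\sum_m\lambda_m)^{1/2}$.

**Lemma 2.** Fix $\gamma>0$, $0<\sigma\le\sigma_s$ and a state $\bar x$. If no $(Q,K)$ satisfies (4) at $\bar x$, then (7) has a solution with $(H,\ell)\ne(0,0)$ and
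$$\gamma^{-2}\|X\|_F^2+\sigma^{-1}(\eta^T\bar x)^2\ge\|H\|_F^2+\ell^2/\sigma_s.\tag{8}$$

**Proof:** Let $\mathcal A=\begin{bmatrix}A&B\\C_1&D_1\end{bmatrix}$ and $\mathcal E=\begin{bmatrix}E\\E_1\end{bmatrix}$, and let $\mathcal C_m$ be row $m$ of $[C_2\ D_2]$. Suppose that a matrix $\Sigma\ge0$ of size $p+q$, with leading $p\times p$ block $Q$, satisfies
$$\mathcal A\Sigma\mathcal A^T+\gamma^{-2}\mathcal E\mathcal E^T<\operatorname{diag}(Q,I),\qquad\mathcal C_m\Sigma\mathcal C_m^T<1/\sigma_s,\qquad\bar x\bar x^T/\sigma<Q.\tag{9}$$
Then $Q>0$. With $K=\Sigma_{21}Q^{-1}$, we may replace $\Sigma$ by the smaller matrix $\begin{bmatrix}I\\K\end{bmatrix}Q\begin{bmatrix}I\\K\end{bmatrix}^T$. The first inequality then says that $(Q^{-1/2}x,\gamma w)\mapsto(Q^{-1/2}(Ax+BKx+Ew),y_1)$ is a strict contraction, which is (4a). The others give (4b) and (4c). Hence (9) is infeasible.

By separation from the open cone of negative definite matrices, there are multipliers $\Theta\ge0$, $\lambda_m\ge0$ and $Z\ge0$, not all zero, whose Lagrangian for (9) is nonnegative for every $\Sigma\ge0$. Factor $\Theta=[M\ H]^T[M\ H]$. The part that is linear in $\Sigma$ yields (7) with $x^TZx$ in place of $(\eta^Tx)^2$. The value at $\Sigma=0$ yields (8) with $\bar x^TZ\bar x$ in place of $(\eta^T\bar x)^2$. Take $\eta=Z\bar x/\|\bar x\|_Z$, or $\eta=0$ if $Z\bar x=0$. Then $\eta\eta^T\le Z$, and (7) and (8) follow.

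If $H=0$ and $\ell=0$, a stabilizing $K$ gives $\|Mx\|\le\|M(A+BK)^tx\|\to0$. Then $M=0$, and so $Z=0$, which is impossible. $\square$

### B. Decomposition into time scales

By (6), the columns of $\Gamma$ recover $\|Y\|_F$ from the output energies of $(Y,F)$. However, their squared $\ell_1$ output norms can be of order $p^2$. The next lemma replaces them by vectors for which the total is of order $p$.

**Lemma 3.** Let $\|F\|<1$, $F^TF+G^TG\le I$ and $\operatorname{rank}\begin{bmatrix}F\\G\end{bmatrix}\le p$. Put $N(v)=\sum_{t\ge0}\|GF^tv\|$. For any matrices $Y_1,Y_2$ with as many columns as $F$, and any $\delta\in(0,1]$, there is a countable family of vectors $v_j$ such that
$$\sum_jN(v_j)^2\le\frac{c_0p}{\delta},\qquad\Big|\sum_j\|v_j\|_{\Psi_Y}^2-\|Y\|_F^2\Big|\le\delta\|Y\|_F^2\quad\text{for }Y=Y_1,Y_2.$$

**Proof:** The claim is homogeneous in each $Y$ and trivial for $Y=0$, so assume $\|Y_1\|_F^2=\|Y_2\|_F^2=p$. For $s>0$, define
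$$\Psi=\Psi_{Y_1}+\Psi_{Y_2},\qquad\Omega=\sum_{t\ge0}(t+1)^2(F^t)^TG^TGF^t,$$
$$W_s=I+\Psi/s+\Omega/s^2,\qquad R_s=W_s^{-1}.$$
We have $\operatorname{rank}\Omega\le p$ and $\mathcal D(\Omega)=\sum_t(2t+1)(F^t)^TG^TGF^t\ge0$. Thus Lemma 1 applies to $W_s$. For $i\in\mathbb Z$, set
$$g_i=(R_{2^i}-R_{2^{i-1}})\Gamma,\qquad\mu_i=2^i\|g_i\|^2_{W_{2^i}}.$$

*Step 1: total size of the pieces.* Let $a(s)=\|(I-R_s)\Gamma\|_F^2$ and $b(s)=s^{-2}\|R_s\Gamma\|_\Omega^2$. By Lemma 1(i),
$$b(s)\le s^{-2}\operatorname{tr}\big(R_s\mathcal D(\Omega)\big)\le\operatorname{tr}\big((s^2I+\Omega)^{-1}\mathcal D(\Omega)\big).$$
Let $v$ be a unit eigenvector of $\Omega$ with eigenvalue $\tau^2$, where $\tau\ge0$. Since $\sum_t\|GF^tv\|^2\le1$, the Cauchy–Schwarz inequality gives $v^T\mathcal D(\Omega)v\le2\tau$. Each nonzero eigenvalue therefore contributes at most $\int_0^\infty2\tau(s^2+\tau^2)^{-1}ds=\pi$, so $\int_0^\infty b\le\pi p$.

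Differentiation in $s$ gives
$$sR_s'=R_s\big(I-R_s+s^{-2}\Omega R_s\big),\tag{10}$$
and hence
$$\frac{d}{ds}\Big[s\operatorname{tr}\big(\Gamma(I-R_s)\Gamma\big)\Big]=a(s)-b(s).$$
The bracket tends to $0$ as $s\to0$, and to $\|\Gamma\|_\Psi^2=2p$ as $s\to\infty$. Thus $\int_0^\infty a\le(2+\pi)p$.

Because $R_s\le I$ and $\Omega R_s\Omega\le s^2\Omega$, (10) implies $\|sR_s'\Gamma\|_{W_s}^2\le2a(s)+2b(s)$. Write $g_i$ as the integral of $R_s'\Gamma$ over $[2^{i-1},2^i]$. On this interval, $W_{2^i}\le W_s$ and $\int s^{-2}ds=2^{-i}$. By Cauchy–Schwarz, $\mu_i\le\int_{2^{i-1}}^{2^i}2(a+b)\,ds$. Consequently,
$$\sum_i\mu_i\le(4+4\pi)p\le17p.\tag{11}$$

The weighted Cauchy–Schwarz argument behind Carlson's inequality gives
$$N(v)^2\le\Big(\sum_{t\ge1}\frac1{1+t^2/s^2}\Big)\big(\|v\|^2+s^{-2}\|v\|_\Omega^2\big)\le\frac{\pi s}2\|v\|_{W_s}^2.$$
Taking $s=2^i$, we obtain
$$\sum_{v\text{ column of }g_i}N(v)^2\le2\mu_i.\tag{12}$$

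*Step 2: distant pieces are almost orthogonal.* Fix $Y\in\{Y_1,Y_2\}$. On the unit circle with normalized measure, define
$$\phi_i=Y(I-zF)^{-1}g_i,\qquad\chi_k=\Delta(I-zF)^{-1}g_k,\qquad e=\Delta(I-zF)^{-1}Y^T.$$
For a matrix function $f$, let $\|f\|_r^r=\int\operatorname{tr}(f^*f)^{r/2}$ and $\|f\|_\infty=\sup_z\|f(z)\|$. Since $\mathcal D(W_s)\ge\Delta^2+Y^TY/s$, Lemma 1(ii) and Parseval's identity give
$$\|\phi_i\|_\infty\le4\cdot2^{i/2},\quad\|\phi_i\|_2^2\le\mu_i,\quad\|\chi_k\|_\infty\le4,\quad\|\chi_k\|_2^2\le2^{-k}\mu_k,\quad\|e\|_2^2=p.$$

Because $\Psi_\Delta=I$, the Fourier coefficient of $e^*\chi_k$ at each index $t\ge0$ is $YF^tg_k$. The function $\phi_i$ has no negative frequencies, so
$$\langle g_i,g_k\rangle_{\Psi_Y}=\int\operatorname{tr}(\phi_i^*e^*\chi_k).$$

Use the pointwise singular value decomposition to split $e=e_k'+e_k''$. Here $e_k'$ keeps the singular values that are at most $2^{k/2}$, and $e_k''$ keeps the rest. Put
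$$\nu_k=2^{-k/2}\|e_k'\|_3^3+2^{k/2}\|e_k''\|_1.$$
Summing two geometric series for each singular value gives
$$\sum_k\nu_k\le\frac{2\|e\|_2^2}{1-2^{-1/2}}\le7p.$$
For $i\le k$, Hölder's inequality for Schatten norms and $\|f\|_3^3\le\|f\|_\infty\|f\|_2^2$ yield
$$
\begin{aligned}
|\langle g_i,g_k\rangle_{\Psi_Y}|&\le\|\phi_i\|_3\|e_k'\|_3\|\chi_k\|_3+\|\phi_i\|_\infty\|e_k''\|_1\|\chi_k\|_\infty\\
&\le\big(16\cdot2^{(i-k)/2}\mu_i\nu_k\mu_k\big)^{1/3}+16\cdot2^{(i-k)/2}\nu_k\\
&\le2^{(i-k)/6}(\mu_i+\mu_k+17\nu_k).
\end{aligned}
$$
Together with (11), this proves
$$\sum_{i,k}|i-k|\,|\langle g_i,g_k\rangle_{\Psi_Y}|\le c_1p.\tag{13}$$

*Step 3: sliding windows.* We have $R_s\to I$ as $s\to\infty$, and $\|R_s\Gamma\|_\Psi^2\le s\|\Gamma\|_F^2\to0$ as $s\to0$. Hence
$$\sum_{i,k}\langle g_i,g_k\rangle_{\Psi_Y}=\|\Gamma\|^2_{\Psi_Y}=p,$$
and the series converges absolutely by (11) and (13).

Let $n=\lceil c_1/\delta\rceil$. Take as $v_j$ the columns of all the matrices $n^{-1/2}(g_{r+1}+\dots+g_{r+n})$, $r\in\mathbb Z$. Then
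$$\sum_j\|v_j\|_{\Psi_Y}^2=\sum_{i,k}\Big(1-\frac{|i-k|}n\Big)_+\langle g_i,g_k\rangle_{\Psi_Y}.$$
By (13), this differs from $p$ by at most $c_1p/n\le\delta p$. Finally, $N$ is a seminorm and each $g_i$ lies in $n$ windows. Thus (11) and (12) give $\sum_jN(v_j)^2\le34np$, and $c_0=34(c_1+1)$ suffices. $\square$

**Remark 2:** Splitting a function at a level, as in Step 2, is a standard device in the interpolation of Hardy spaces; see [14] for the matrix-valued setting. The matrices $W_s$ are chosen so that the same pieces also satisfy the rank bound (11).

### C. Size of the duality gap

We now test an arbitrary policy against the multipliers.

**Lemma 4.** Suppose that a policy is admissible for $(x_0,\alpha)$, with $\alpha\ge0$, and has worst-case cost at most $\bar J<\infty$. Let (7) hold, and put $h=\bar J^{1/2}\|H\|_F$. Then, for every $\delta\in(0,1]$,
$$|\eta^Tx_0|\le h+(2p+1)\ell,\tag{14}$$
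$$\sqrt\alpha\,\|X\|_F\le h+2p\ell,\tag{15}$$
$$\sqrt{(1-\delta)\alpha}\,\|X\|_F\le\sqrt{1+\delta}\,h+\sqrt{c_0p/\delta}\,\ell.\tag{16}$$

**Proof:** Put $\zeta=M(Ax+Bu)+H(C_1x+D_1u)$ and $\bar y=(\sqrt{\lambda_m}\,y_{2m})_m$. By (7), the linear map $(\zeta,\bar y)\mapsto(Mx,\eta^Tx)$ is well defined and contractive on the subspace of such pairs. Extend it by zero on the orthogonal complement, and write it as
$$Mx=S\zeta+S_1\bar y,\qquad\eta^Tx=\kappa^T\zeta+\kappa_1^T\bar y.$$
The range of $[S\ S_1]$ lies in that of $M$, so its rank is at most $p$.

Along a closed-loop trajectory, $\zeta(t)=Mx(t+1)+Hy_1(t)-Xw(t)$. This vector is bounded uniformly in $t$ and $w$. For $0<\rho<1$, set
$$F=\rho S^T,\qquad G=\big[S_1\ \ \sqrt{1-\rho^2}\,S\big]^T,\qquad\tilde y=\Big(\bar y,\sqrt{\tfrac{1-\rho}{1+\rho}}\,\zeta\Big).$$
Then $F$ and $G$ satisfy the hypotheses of Lemma 3, and $Mx=F^T\zeta+G^T\tilde y$. By (2), there is a uniform bound $\|\tilde y(t)\|\le\ell_\rho$ with $\ell_\rho\to\ell$ as $\rho\to1$. Substituting for $Mx(t+1)$ and iterating gives, for every vector $v$,
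$$v^T\zeta(0)=\sum_{t\ge0}(F^tv)^T\big[G^T\tilde y(t+1)+Hy_1(t)-Xw(t)\big].$$

By causality, $\zeta(0)$ does not depend on $w$. Apply the two disturbances $w(t)=\pm\sqrt\alpha\,X^TF^tv/\|v\|_{\Psi_{X^T}}$, or $w=0$ if the denominator vanishes. One of the two signs gives
$$|v^T\zeta(0)|+\sqrt\alpha\,\|v\|_{\Psi_{X^T}}\le\ell_\rho N(v)+\bar J^{1/2}\|v\|_{\Psi_{H^T}}.\tag{17}$$
Insert the vectors of Lemma 3 for $Y_1=X^T$ and $Y_2=H^T$. Minkowski's inequality and the limit $\rho\to1$ prove (16).

For the other two bounds we adapt the argument of [13]. Let $T$ be any matrix with $TT^T\le\Gamma^2$. Let $\Pi$ be the orthogonal projector onto the row space of $\begin{bmatrix}F\\G\end{bmatrix}$, so that $GF^t=GF^t\Pi$. Both $\sum_t\|GF^t\Pi\|_F^2$ and $\sum_t\|\Pi F^tT\|_F^2$ are at most $\operatorname{tr}\Pi\le p$. Hence
$$\Big(\sum_{v\text{ column of }T}N(v)^2\Big)^{1/2}\le\sum_t\|GF^tT\|_F\le\sum_t\|GF^{\lceil t/2\rceil}\Pi\|_F\,\|\Pi F^{\lfloor t/2\rfloor}T\|_F\le2p.$$
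With $T=\Gamma$, (6) and (17) give (15) as $\rho\to1$. We may also take $T=\kappa$, because $\kappa\kappa^T\le I-S^TS\le\Gamma^2$. This gives $|\kappa^T\zeta(0)|\le h+2p\ell$. Since $|\kappa_1^T\bar y(0)|\le\ell$, (14) follows. $\square$

**Theorem 1:** There is an absolute constant $c_\star$ with the following property. For every system (1) satisfying Assumption 1, every $x_0$, every $\alpha>0$ and every $\varepsilon\in(0,1]$,
$$J_d(\theta x_0,\theta\alpha)\le(1+\varepsilon)\,\theta\,J(x_0,\alpha)\qquad\text{whenever }0<\theta\le\frac{\varepsilon^2}{c_\star p}.$$

**Proof:** Assume that $J(x_0,\alpha)$ is finite, and take $\bar J>J(x_0,\alpha)$. Put
$$\delta=\varepsilon/6,\qquad\gamma^2=(1+5\delta)\bar J/\alpha,\qquad\sigma=\delta\theta\bar J,\qquad\sigma_s=\sigma+\gamma^2\theta\alpha=(1+\varepsilon)\theta\bar J.$$
It suffices to show that (4) is feasible at $\theta x_0$ with these scalars. Otherwise, Lemma 2 applies. Multiplying (8) by $\bar J$ gives
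$$\frac{\alpha\|X\|_F^2}{1+5\delta}+\frac\theta\delta(\eta^Tx_0)^2\ge h^2+\frac{\ell^2}{2\theta},\qquad(h,\ell)\ne(0,0).\tag{18}$$

Square (16), using $(r+r')^2\le(1+\delta)r^2+(1+1/\delta)r'^2$ and $\delta\le1/6$, and square (14). This yields
$$\alpha\|X\|_F^2\le(1+4\delta)h^2+2c_0p\,\delta^{-2}\ell^2,\qquad(\eta^Tx_0)^2\le2h^2+18p^2\ell^2.$$
The left side of (18) is therefore at most
$$\Big(1-\frac\delta2+\frac{2\theta}\delta\Big)h^2+\Big(\frac{2c_0p}{\delta^2}+\frac{18p^2\theta}\delta\Big)\ell^2.$$
Let $c_2=4c_0+36$ and $c_\star=36c_2$, so that $\theta\le\delta^2/(c_2p)$. Then the first coefficient is less than $1$, and the second is less than $1/(2\theta)$. This contradicts (18). $\square$

**Corollary 1:** Under Assumption 1, and for any performance output:

(i) $\alpha_d\le\alpha_{\rm lin}\le\alpha_*\le\min\{c_\star p,\,4p^2\}\,\alpha_d$.

(ii) If some policy is admissible for $(x_0,0)$, then (4) is feasible at $\theta x_0$, for some $\sigma_s$, whenever $0\le\theta<1/(2p+1)$.

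**Proof:** A solution of (4) for $y_1=0$ becomes a solution for any $y_1$ when $V,\gamma^2,\sigma,\sigma_s$ are multiplied by a large common factor. This operation preserves the last condition in (5). We may thus assume $y_1=0$ and take $\bar J=h=0$.

Let $0<\alpha<\alpha_*$. Theorem 1 with $\varepsilon=1$ gives $\alpha_d\ge\alpha/(c_\star p)$. Next, take $0<\alpha'<\sigma_s<\alpha/(4p^2)$, $\gamma=1$, $\sigma=\sigma_s-\alpha'$ and $\bar x=0$. Then (8) and (15) force $H=0$ and $\ell=0$. By Lemma 2, $\alpha_d\ge\alpha'$. This proves (i).

For (ii), we may also assume $E=0$, since increasing $\gamma$ restores (4a) for any $E$. Then $X=0$. With $\sigma=\sigma_s=1$ and $\bar x=\theta x_0$, (8) and (14) again force $H=0$ and $\ell=0$. $\square$

**Remark 3:** At $x_0=0$, Theorem 1 says that the certified $H_\infty$ level is nearly that of the best nonlinear policy at energy $\alpha$. The loss of order $p$ falls only on the energy for which the constraints are certified. The constant $c_\star$ from our proof is large, so $4p^2$ is the useful bound for small systems.

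### D. Moving horizon predictive control

The scheme of [1], [3], [4] fixes $\sigma_s$, optimizes over (4) at the current state, and applies $u(t)=K_tx(t)$. For $t\ge1$, it also imposes the dissipation constraint
$$d_t:=d_{t-1}+V_{t-1}(x(t))-V_t(x(t))\ge0,\qquad d_0=0.\tag{19}$$
This is a nonlinear policy. If it keeps the state uniformly bounded, Corollary 1 shows that it tolerates energy at most $c_\star p\,\alpha_{\rm lin}$. Whether it realizes an advantage of this order depends on the plant.

**Theorem 2:** For every $p$ and $\delta>0$, there are two plants with $p$ states, $2^p$ inputs and identical outputs such that both satisfy $\alpha_*\ge1/2$ and $0<\alpha_{\rm lin}\le(1+\delta)^2/p$. From $x(0)=0$, they behave as follows.

(i) On the first plant, the scheme with $\sigma_s=1$ stays feasible and satisfies (2) for every disturbance of energy less than $1/2$, whichever feasible points it selects.

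(ii) On the second plant, a single impulse of energy greater than $(1+\delta)^2/p$ makes (4) infeasible at the next step, for every $\sigma_s$.

**Proof:** We use a control allocation problem whose geometry is that of Kashin representations [16]. Let the columns of $\mathcal R$ be the $2^p$ sign vectors in $\mathbb R^p$, each divided by $2^p$. Then $\mathcal R\mathcal R^T=2^{-p}I$. Szarek's inequality [15] states that $\mathbb E|\sum_i\pm\xi_i|\ge\|\xi\|/\sqrt2$ for independent uniform signs. The left side is the support function of $\mathcal R[-1,1]^{2^p}$, so this set contains the ball of radius $1/\sqrt2$.

For both plants, take $B=0$, $y_1=x$ and $y_2=\big(u,\ \sqrt p\,(x+\mathcal Ru)/\delta\big)$. The first plant has $A=0$ and $E=I$. The second is the shift register $x(t)=(w(t-1),\dots,w(t-p))$ with scalar $w$. In both, the reachable set is the ball of radius $\sqrt\alpha$. Hence $\alpha_*\ge1/2$, and $K=0$ shows that $\alpha_{\rm lin}>0$.

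Suppose that $u=Kx$ satisfies (2) on an ellipsoid $\{S\xi:\|\xi\|\le1\}$. Then $\|KS\|_F^2\le2^p$ and $\|(I+\mathcal RK)S\|_F\le\delta$. Therefore
$$\|S\|_F\le1+\delta.\tag{20}$$
Taking $S=\sqrt\alpha I$ proves the upper bound on $\alpha_{\rm lin}$.

For (ii), let $w(0)^2=\alpha$. If (4) holds at $x(1)$, then the ellipsoid with $S=(\sigma_sQ)^{1/2}$ contains every $A^ix(1)$. Each row of $S$ thus has norm at least $\sqrt\alpha$, and (20) gives $p\alpha\le(1+\delta)^2$.

For (i), the current state $x$ satisfies $\|x\|^2<1/2$. Choose $u$ with $\mathcal Ru=-x$ and all $|u_m|<1$, taking $u=0$ if $x=0$. Since $\mathcal R$ is onto, there is a $K$ with $\mathcal RK=-I$ and $Kx=u$. Then (4) holds with $Q=xx^T+\mu I$, $\sigma=1$ and $\gamma^2>1/\mu$, provided that $\mu>0$ is small.

It remains to check (19). If $V_{t-1}(x)>1$, the point just constructed satisfies it. If $V_{t-1}(x)\le1$, the previous $(Q,K,\gamma)$ satisfies both (4) and (19), with $\sigma=1$. Every feasible point ensures (2) at the current step. $\square$

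## IV. Worst-case examples

The plants of Theorem 2 have many inputs and constraints. The next examples show that the dynamics alone can produce a gap of the full order.

**Theorem 3:** Consider stabilizable plants with $p$ states, one input, one disturbance and the single constraint $|u|\le1$.

(i) The supremum of $\alpha_*/\alpha_{\rm lin}$ over such plants with $\alpha_{\rm lin}<\infty$ is at least $8p/\pi$ for even $p$, and at least $8(p-1)/\pi$ for odd $p$. For $p=1$, it equals $4$.

(ii) For every $\theta>1/(2p-1)$, there are a plant and a state $x_0$ such that $x_0$ can be steered to the origin in finite time with $w=0$ and $|u|\le1$, while (4) is infeasible at $\theta x_0$ for every $\sigma_s$.

**Proof of (i):** Let $p=2k$. Let $U$ be block diagonal with planar rotations through angles $\omega_1,\dots,\omega_k$, where $2\pi,\omega_1,\dots,\omega_k$ are rationally independent. Take $A=\rho U$ with $\rho>1$, and $B=E=(1,0,\dots,1,0)^T$.

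*Fixed gains.* For a stabilizing $K$, the strictly proper transfer function $T$ from $w$ to $u$ satisfies
$$1+T(z)=\frac{\det(zI-A)}{\det(zI-A-BK)}.$$
Jensen's formula and Jensen's inequality give the Bode-type bound
$$1+\|T\|_2^2=\int|1+T|^2\ge\exp\int\log|1+T|^2=\rho^{2p}.$$
The supremum of $|u(t)|^2$ over $t$ and $w\in\mathbb W_\alpha$ is $\alpha\|T\|_2^2$. Hence
$$\alpha_{\rm lin}\le(\rho^{2p}-1)^{-1}.\tag{21}$$

*A nonlinear policy.* For a unit vector $\xi$, we have $\xi^TU^tB=\operatorname{Re}\sum_j\hat\xi_je^{\mathrm i\omega_jt}$ with $\sum_j|\hat\xi_j|^2=1$. Let $Z=\sum_j\hat\xi_jz_j$, where the $z_j$ are independent and uniform on the unit circle. Sawa's theorem [17] states that $\mathbb E|Z|\ge\sqrt\pi/2$. By rotation invariance, $\mathbb E|\operatorname{Re}Z|\ge1/\sqrt\pi$ and $\mathbb E(\operatorname{Re}Z)^2=1/2$.

By Weyl's equidistribution theorem, the time averages of $|\xi^TU^tB|$ and $(\xi^TU^tB)^2$ converge to these two expectations. The convergence is uniform in $\xi$ by equicontinuity. Fix a small $\delta>0$, and then a large $n$. For all $\rho$ close enough to $1$, the matrix $\mathcal R=[A^{n-1}B\ \cdots\ B]$ has two properties:

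- The set $\mathcal R[-1,1]^n$ contains the ball of radius $\beta=n(\pi^{-1/2}-\delta)$.
- $\|\mathcal R\|\le g$, where $g^2=n(1/2+\delta)$.

Put $a=\rho^n$ and $r_j=\|x(jn)\|$. At time $jn$, choose the next $n$ inputs so that they cancel $A^nx(jn)$ if its length is at most $\beta$, and shorten it by $\beta$ otherwise. If $w_j$ is the disturbance on block $j$, then
$$r_{j+1}\le(ar_j-\beta)_++g\|w_j\|.$$
Define $e_j^2=\sum_{i\ge j}\|w_i\|^2$, $b=g/\sqrt{a^2-1}$ and $\bar r=ab\sqrt\alpha$. Suppose that $(a-1)\bar r\le\beta$.

We claim that $r_j+be_j\le\bar r$ for all $j$. This holds for $j=0$. If it holds for $j$, then $(ar_j-\beta)_+\le\bar r-abe_j$, because $a\bar r-\beta\le\bar r$ and the right side is nonnegative. Moreover,
$$g\|w_j\|+be_{j+1}\le\sqrt{g^2+b^2}\,e_j=abe_j.$$
Adding the two inequalities proves the claim for $j+1$. The policy is therefore admissible, and
$$\alpha_*\ge\frac{\beta^2(a+1)}{(a-1)a^2g^2}.$$
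Combining this with (21) gives
$$\liminf_{\rho\downarrow1}\frac{\alpha_*}{\alpha_{\rm lin}}\ge\frac{4p\beta^2}{ng^2},$$
and the right side tends to $8p/\pi$ as $\delta\to0$.

For odd $p\ge3$, append a decoupled stable state. For $p=1$, repeat the argument with $U=B=E=1$ and $n=\beta=g=1$. The lower limit is then at least $4$, which matches Corollary 1(i).

**Proof of (ii):** As in [13], we use all-pass factors with widely separated time constants. For $0<a_1<\dots<a_p<1$, let
$$f(z)=\frac{1-a_1}{1-a_1z}\prod_{i=2}^p\frac{z-a_i}{1-a_iz}=\sum_{t\ge0}f_tz^t.$$
Then $|f|\le1$ on the closed unit disc. Partial fractions give $f_t=\sum_i\xi_ia_i^t$ for some $\xi\in\mathbb R^p$.

We first show that the coefficient norm $\|f\|_{\ell_1}$ can be made arbitrarily close to $2p-1$. Write $(z-a)/(1-az)=-a+k_a(z)$, where $k_a(z)=(1-a^2)z/(1-az)$. As $a\uparrow1$, each coefficient of $k_a$ tends to zero, $\|k_a\|_{\ell_1}\to2$, and $\|(z^j-1)k_a\|_{\ell_1}\to0$ for each $j$. For any power series $\varphi$ with summable coefficients, dominated convergence gives $\|(\varphi-\varphi(1))k_a\|_{\ell_1}\to0$. Hence
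$$\|(-a+k_a)\varphi\|_{\ell_1}\to\|\varphi\|_{\ell_1}+2|\varphi(1)|.$$
The first factor of $f$ has coefficient norm $1$, and every factor equals $1$ at $z=1$. We can therefore choose $a_2,\dots,a_p$ successively, and then $n$, so that $\theta\sum_{t<n}|f_t|>1$.

Consider the controllable plant $x_i(t+1)=(x_i(t)-u(t))/a_i$, with $E=0$. Every bounded trajectory satisfies $x_i(0)=\sum_ta_i^tu(t)$, so $\xi^Tx(0)=\sum_tf_tu(t)$. Let $x_0$ be the state that the inputs $u(t)=\operatorname{sign}f_t$, $t<n$, steer to the origin. Then $\theta\xi^Tx_0>1$.

Suppose that (4) holds at $\theta x_0$, and put $\tilde A=Q^{-1/2}(A+BK)Q^{1/2}$. By (4a), $\|\tilde A\|<1$, so von Neumann's inequality gives $\|f(\tilde A)\|\le1$. The closed-loop trajectory from $\theta x_0$ is bounded, and therefore
$$\theta\xi^Tx_0=KQ^{1/2}f(\tilde A)Q^{-1/2}\theta x_0\le\sigma_s^{-1/2}\sigma_s^{1/2}=1$$
by (4b) and (4c). This is a contradiction. $\square$

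## V. Conclusion

This article has compared the Lagrange dual used in constrained $H_\infty$ predictive control with the minimax problem over all admissible causal policies. For a known or identified stabilizable plant, the worst loss is of order $p$, both in the disturbance energy and in the amplitude of the initial state. After this scaling, the cost per unit of energy is preserved up to $1+\varepsilon$. Online re-optimization recovers a factor of order $p$ on some plants and not on others.

The exact worst energy ratio is determined here only for $p=1$, and we do not know whether $8/\pi$ is the correct asymptotic constant. The best dependence on $\varepsilon$, and the case of data that do not identify the plant, also remain open.
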